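# Sharp delay thresholds of the asynchronous algorithm for semi-definite programming with diagonal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much communication delay the asynchronous low-rank algorithm of Jiang, Zeng, Sun and Chen tolerates near a solution when it keeps the step sizes of its synchronous version. The answer depends on one number $\varepsilon\ge0$, computed from the dual solution, which vanishes exactly for bipartite instances. For a common normalized step size $\gamma$, the largest admissible bound on time-varying delays is $(1+o(1))\log(1/\varepsilon)/\log\frac1{1-\gamma}$ as $\varepsilon\to0$. This holds for every nondegenerate instance, with an error term independent of the dimension and the spectral gap. For fixed delays we find the threshold exactly, and it has order $1/(\gamma\sqrt\varepsilon)$. If the agents form a tree, all fixed link delays are tolerated.

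**Index Terms:** Semi-definite programming, asynchronous algorithms, delay margin, chaotic relaxation, maximal regularity.

## I. Introduction

Semi-definite programs (SDPs) with unit diagonal are the standard relaxations of maximum cut and related problems. Large instances are solved through the factorization $X=V^\top V$ [2], for example by the Mixing method [3], which updates and normalizes one column of $V$ at a time.

Jiang, Zeng, Sun and Chen [1] distributed this method over a network of agents. For a cost matrix $M$, their synchronous algorithm allows step sizes $\theta_j<1/\|M_{(j,:)}\|_1$. Their asynchronous algorithm is analyzed only for $\theta_j<1/((1+B+nB)L)$, where $B$ bounds the delays and $L$ is a Lipschitz constant. We ask how much delay the first, much larger, step sizes can tolerate, and which property of the instance decides this.

Existing results for asynchronous iterations are mainly of two kinds. Descent arguments require a step size of order $1/(LB)$ [4], [5]. The recent analysis of randomized relaxation in [6] likewise bounds the product of step size, coupling and delay by a constant. Maximum-norm arguments allow all bounded delays, but they need strict [7], [8] or weak [9] diagonal dominance. At a solution of the SDP, even weak dominance after scaling holds only for bipartite instances, whose maximum cut is trivial.

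Neither approach shows whether being *close* to diagonal dominance helps. For a single scalar equation, sharp criteria are known for fixed [10] and time-varying [11] delays, and the latter give a logarithmic threshold. In our problem, however, every link has its own delay, the linearization has the eigenvalue one, and its spectral gap can be arbitrarily small. Perturbing a maximum-norm estimate therefore gives no bound that is uniform over instances.

This paper makes three contributions.

- For time-varying delays, we prove matching upper and lower bounds on the threshold, including the leading constant. The admissible product of step size and delay is not bounded by a constant but grows like $\log(1/\varepsilon)$. The stability proof applies to every symmetric positive semi-definite linear system. To our knowledge, it is the first dimension-free bound of this kind outside the Chazan–Miranker class [7].
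- For fixed heterogeneous delays, we prove that a common delay is the worst case, which gives the threshold in closed form.
- For tree networks, the main setting of [1], we prove stability under all fixed link delays without diagonal dominance.

The stability statements are local, and Remark 3.3 explains why they cannot hold for all initial histories.

Section II fixes notation, Section III states the results, and Section IV proves them. Section V gives examples and Section VI concludes.

## II. Mathematical Notations

We write $\|\cdot\|$ for the Euclidean norm, ${\rm normal}(x)=x/\|x\|$, and $\langle A,A'\rangle={\rm tr}(A^\top A')$. The $j$th row of $M$ is $M_{(j,:)}$, and the indicator of a set $Z$ is $1_Z$. Given weights $\pi_j>0$ and a function $g_j(s)$ of an index $j$ and a time $s\in\mathbb N$, put
$$\|g\|_q^q=\sum_{s\ge0}\sum_j\pi_j|g_j(s)|^q .$$
The same symbol denotes the induced operator norm. Logarithms are natural.

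## III. Problem Description and Delay Thresholds

### A. Problem description

Consider
$$\min_{X\succeq0}\ \langle M,X\rangle\quad{\rm s.t.}\quad X_{jj}=1,\ \ j=1,\dots,n, \tag{1}$$
with optimal value $f^*$. The factorized problem minimizes $f(V)=\langle M,V^\top V\rangle$ over matrices $V=[v_1,\dots,v_n]\in\mathbb R^{p\times n}$ with unit columns. In compact form [1, Lemma 4.6], the asynchronous algorithm is
$$v_j(t+1)={\rm normal}\Big(v_j(t)-\theta_j\sum_lM_{jl}\,v_l(t-\tau_{jl}(t))\Big) \tag{2}$$
at the update times of column $j$, and $v_j(t+1)=v_j(t)$ at other times.

In a *$(B,U)$-schedule*, all delays lie in $\{0,\dots,B-1\}$ and every column is updated at least once in any $U$ consecutive times. The partial asynchronism assumption of [1] is the case $U=B$. The *history* at time $t$ is $(V(t),\dots,V(t-B+1))$.

**Assumption 3.1.**

1. $M$ is symmetric and nonnegative with zero diagonal, its graph is connected, and $n\ge2$.
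2. $p>\sqrt{2n}$ and $0<\theta_j<1/\|M_{(j,:)}\|_1$.
3. Problem (1) has a unique solution $X^*$, and there is $D={\rm diag}(d_j)$ such that $S=D+M\succeq0$ and $\ker S={\rm range}\,X^*$.

This assumption is in force throughout. The sign, rank and step size conditions are those of the synchronous algorithm in [1]. Item 3 is uniqueness with strict complementarity.

From $S\succeq0$ and $SX^*=0$ we get $0<d_j\le\|M_{(j,:)}\|_1$. Let $\rho$ be the spectral radius of $D^{-1}M$. Define the *frustration* and the normalized step sizes by
$$\varepsilon=\rho-1,\qquad \gamma_j=\frac{\theta_jd_j}{1+\theta_jd_j}<\frac12,\qquad\gamma=\max_j\gamma_j .$$

**Remark 3.1.** The smallest eigenvalue of $D^{-1}M$ is $-1$. By the Perron–Frobenius theorem, $\varepsilon\ge0$, with equality exactly when the graph is bipartite. If $M$ is vertex-transitive and the relaxed cut contains a fraction $1-\delta$ of the total weight, then $\varepsilon=2\delta/(1-2\delta)$.

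**Definition 3.1.** A schedule is *stable* if there are $C,\delta_0>0$ and $\lambda<1$ with the following property. Whenever the initial history lies within $\delta\le\delta_0$ of a single optimal point, there is an optimal $V^\infty$ such that $\|V(t)-V^\infty\|\le C\lambda^t\delta$ for all $t$.

### B. Time-varying delays

Put $N=U\lceil1/\min_j\gamma_j\rceil$ and $\Lambda=\gamma(B+N)\ge1$.

**Theorem 3.1.** There is an absolute constant $C_*$ such that the following hold.

(a) Every $(B,U)$-schedule is stable, with constants independent of the schedule, if
$$\varepsilon\,(1-\gamma)^{-B}\le\exp\big(-C_*\sqrt\Lambda\,\log(2\Lambda)\big). \tag{3}$$

(b) Suppose that $\varepsilon(1-\gamma_j)^{-B}>2+\varepsilon$ for all $j$. Under the $(B,1)$-schedule $\tau_{jl}(t)=t\bmod B$, the values $f(V(t))$ fail to converge to $f^*$ for almost every $V(0)$.

**Corollary 3.1.** Let all $\gamma_j$ equal $\gamma$, and let $B_{\max}$ be the largest $B$ for which all $(B,1)$-schedules are stable. There are absolute constants $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $\ell=\log(1/\varepsilon)$,
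$$\ell-C\sqrt\ell\,\log\ell\ \le\ B_{\max}\log\frac1{1-\gamma}\ \le\ \ell+1 .$$
The same holds for $(B,B)$-schedules, with $C$ and $\varepsilon_0$ depending only on $\gamma$.

**Remark 3.2.** Part (a) covers every allocation of columns to agents. The schedule in (b) arises when adjacent columns belong to different agents, who exchange data every $B$ steps. Such schedules appear in the divergence examples of [4]. The corollary shows that they are asymptotically the worst ones on every instance.

### C. Fixed delays

In this subsection $U=1$ and the delays $\tau_{jl}$ do not depend on time.

**Theorem 3.2.** Let $\varepsilon>0$ and $\gamma(2+\varepsilon)<2$. Define $\omega_*,\beta\in(0,\pi)$ and $\tau_*$ by
$$e^{i\omega_*}-1+\gamma=\gamma(1+\varepsilon)e^{i\beta},\qquad\tau_*=\frac{\pi-\beta}{\omega_*}.$$
Every choice of delays $\tau_{jl}<\tau_*$ is stable. If all $\gamma_j$ are equal, no common delay $\tau\ge\tau_*$ is stable.

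For equal $\gamma_j$ the condition $\gamma(2+\varepsilon)<2$ is automatic, since $\rho\le\max_j\|M_{(j,:)}\|_1/d_j<(1-\gamma)/\gamma$. As $\varepsilon\to0$,
$$\tau_*\sim\frac{\pi\sqrt{1-\gamma}}{\gamma\sqrt{2\varepsilon}} .$$

Now partition the columns among the agents that update them. Join two agents if $M$ couples a column of one to a column of the other.

**Theorem 3.3.** Suppose that the agents form a tree. Suppose also that $\tau_{jl}$ vanishes inside each agent and otherwise depends only on the ordered pair of agents holding $j$ and $l$. Then the schedule is stable, whatever the delays and the frustration.

**Remark 3.3.** Take $\theta_j=\theta/\|M_{(j,:)}\|_1$ and a common delay $B-1$ with $\theta B>1$. The equation $\sin\omega=\theta\sin B\omega$ has a root in $(0,\pi/B)$, and $v_j(t)=(\cos\omega t,\sin\omega t,0,\dots,0)^\top$ solves (2) for every $M$. This is a rotating wave of the kind found in [12]. Hence convergence from *all* histories is impossible once $\theta B>1$.

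## IV. Theoretical Analysis

### A. Linearization

Fix an optimal $V^*$. The optimal set is its orbit under the orthogonal group $O(p)$, and (2) commutes with this group. Since $X^*$ is an extreme point of the feasible set, its rank is less than $\sqrt{2n}$ [13]. Hence some unit vector $v_\perp$ is orthogonal to all $v_j^*$.

Let $\Pi_j$ be the projection onto $\mathcal T_j=(v_j^*)^\perp$. Put $\gamma_j(t)=\gamma_j$ at the update times of column $j$, and $\gamma_j(t)=0$ otherwise. Since $\sum_lM_{jl}v_l^*=-d_jv_j^*$, the linearization of (2) is
$$u_j(t+1)=(1-\gamma_j(t))u_j(t)-\frac{\gamma_j(t)}{d_j}\,\Pi_j\sum_lM_{jl}u_l(t-\tau_{jl}(t)),\qquad u_j\in\mathcal T_j. \tag{4}$$
For a symmetric $n\times n$ matrix $A$, let $\hat A$ be the compression of $A\otimes I_p$ to $\bigoplus_j\mathcal T_j$. Then $\hat S\succeq0$. Put $\mathcal K=\ker\hat S$.

**Lemma 4.1.** Suppose that, for some $T$, any $T$ consecutive steps of (4) take each history of norm one to within $1/4$ of a constant history in $\mathcal K$. Then the schedule is stable, with constants that depend on it only through $B$ and $T$. Conversely, under a stable schedule every solution of (4) satisfies $u(t+1)-u(t)\to0$.

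**Proof.** We first show that $\mathcal K$ is the tangent space of the optimal orbit. It clearly contains that space. If $u\in\mathcal K$, then $uS=0$, so $u=AV^*$ with $v_j^{*\top}Av_j^*=0$ for all $j$. For small $\delta$, the matrices $X^*\pm\delta V^{*\top}(A+A^\top)V^*$ are feasible and optimal. Uniqueness gives $V^{*\top}(A+A^\top)V^*=0$, so $A$ can be chosen skew-symmetric.

Constant optimal histories are fixed by (2) and form a compact manifold. Take a history at distance $\delta$ from this manifold and linearize at the nearest point. In $T$ steps the history moves by $O(\delta)$, and its distance becomes at most $\delta/4+O(\delta^2)$. The constants are uniform, by equivariance and because there are finitely many schedule segments of length $T$. Iterating proves stability.

For the converse, start (2) at distance of order $\delta$ in a given tangent direction, divide the bound on $V(t+1)-V(t)$ by $\delta$, and let $\delta\to0$. ∎

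### B. Analysis for time-varying delays

The adjoint of (4) describes vector-valued packets that travel along a reversible Markov chain. A natural energy decreases as long as packets meeting at a site point in nearly the same direction. Misaligned packets cancel, and cancellation destroys mass, which is created only at relative rate $\varepsilon$. This makes misalignment rare in $\ell^1$. An $\ell^q$ estimate with $q$ slightly above two then makes it rare in $\ell^2$, as the energy argument requires.

Assume (3), which implies $\varepsilon\le1$. Let $h>0$ satisfy $Mh=\rho Dh$, and put
$$x_j=\frac{u_j}{h_j},\qquad W_{jl}=\frac{M_{jl}h_l}{\rho d_jh_j},\qquad\pi_j=d_jh_j^2,\qquad R_{jl}=-\Pi_j|_{\mathcal T_l}.$$
The matrix $W$ is stochastic and $\pi_jW_{jl}=\pi_lW_{lj}$. The maps $R_{jl}=R_{lj}^\top$ are contractions. Equation (4) becomes
$$x_j(t+1)=(1-\gamma_j(t))x_j(t)+\gamma_j(t)(1+\varepsilon)\sum_lW_{jl}R_{jl}\,x_l(t-\tau_{jl}(t)). \tag{5}$$
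The operator $(Hx)_j=x_j-(1+\varepsilon)\sum_lW_{jl}R_{jl}x_l$ is self-adjoint for the weights $\pi$, and $0\preceq H\preceq3I$. Its kernel corresponds to $\mathcal K$.

We may assume $\varepsilon>0$. Otherwise, replace $\varepsilon$ by a positive number satisfying (3) and divide each $R_{jl}$ by $1+\varepsilon$.

*The adjoint system.* Fix a final time $t_1$, a horizon $T$, and a linear functional of the history at time $t_1$. For $s\le T$, write this functional as
$$\sum_j\pi_j\sum_{k=0}^{B-1}\xi_j^k(s)^\top x_j(t_1-s-k).$$
From now on, $\gamma_j(s)$ and $\tau_{jl}(s)$ denote the data of step $t_1-s-1$. For $s\ge T$ put $\gamma_j(s)=\gamma_j$. The sum of $\gamma_j(s)$ over any $N$ consecutive times is at least one.

Put $\nu_j=\xi_j^0$. Substituting (5) and using reversibility gives the following description. At each time $s<T$, site $l$ sends to site $j$ the *packet*
$$(1+\varepsilon)W_{jl}\gamma_l(s)R_{jl}\nu_l(s),$$
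which arrives at time $s+1+\tau_{lj}(s)\in(s,s+B]$. The vector $\xi_j^k(0)$ is an initial packet arriving at time $k$, and
$$\nu_j(s+1)=(1-\gamma_j(s))\nu_j(s)+\sum(\text{packets arriving at $j$ at time }s+1). \tag{6}$$
We continue (6) for all $s$, but send no packets from time $T$ on. Let $\mu_j(s)$ be $\nu_j(s)$ plus the packets in transit to $j$, that is, those sent before $s$ or initial, and arriving after $s$. For $s\le T$ we have $\mu_j=\sum_k\xi_j^k$. With $\Gamma(s)={\rm diag}(\gamma_j(s))$,
$$\mu(s+1)=\mu(s)-H\Gamma(s)\nu(s),\qquad s<T. \tag{7}$$

*Masses and cancellation.* Put $y_j=\|\nu_j\|$ and $b_j(s)=1_{s<T}\,\gamma_j(s)y_j(s)/\gamma$. Give the packet above the *mass* $(1+\varepsilon)\gamma W_{jl}b_l(s)$, which is at least its norm. The mass of an initial packet is its norm. Let $\iota_j(s)$ be the total mass arriving at $j$ at time $s$, and put
$$m_j(s)=y_j(s)+\sum_{s<s'\le s+B}\iota_j(s').$$
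For $s\ge1$, let $r_j(s)=(1-\gamma_j(s-1))y_j(s-1)$. By (6), $y\le r+\iota$. Define the cancelled fraction $\kappa=\min\{1,(r+\iota-y)/r\}$, with $\kappa=1$ if $r=0$. Then
$$y=(1-\kappa)r+\psi\iota, \tag{8}$$
where $\psi\in[0,1]$, and $\psi=1$ whenever $\kappa<1$. Finally, put
$$\eta=\frac1{256\Lambda^2},\qquad Z=\Big\{(j,s):\sum_{s<s'\le s+B}\kappa_j(s')>\eta\Big\}.$$

**Lemma 4.2.** At every $(j,s)$,
$$\mu^\top\nu\ge y^2-\eta m^2-1_Z\,ym .$$

**Proof.** Drop the index $j$. Since $\|\mu-\nu\|\le m$, we have $\mu^\top\nu\ge y^2-ym$. This proves the claim on $Z$ and wherever $y\le\eta m$.

In the remaining case, $\kappa<1$ on $(s,s+B]$ and $y>0$ on $[s,s+B]$. Put $e=\nu/y$. At each $s'\in(s,s+B]$, equations (6) and (8) give $\|ye(s')-re(s'-1)\|\le\iota$ and $y-r=\iota-\kappa r$. Squaring gives
$$(\iota-\kappa r)^2+ry\|e(s')-e(s'-1)\|^2\le\iota^2,$$
so $\|e(s')-e(s'-1)\|^2\le2\kappa\iota/y$.

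Next, $\iota/y\le\log\frac{y}{(1-\kappa)r}$. Sum this inequality over the window. Since $y(s+B)\le m(s)<y(s)/\eta$, $\prod(1-\kappa)\ge1/2$ and $(1-\gamma)^{-B}\le e^{2\Lambda}$, we obtain $\sum\iota/y\le2\Lambda+\log(2/\eta)$. By the Cauchy–Schwarz inequality,
$$\|e(s')-e(s)\|^2\le2\eta\big(2\Lambda+\log(2/\eta)\big)\le1 .$$
Thus a packet $\phi$ arriving at $s'$ satisfies
$$\phi^\top e(s)\ge-\big({\rm mass}(\phi)-\phi^\top e(s')\big).$$
The brackets are nonnegative. The inner product of (6) with $e(s')$ shows that their sum over the packets arriving at $s'$ is at most $\iota-y+r=\kappa r\le\kappa(s')m(s)$. Every packet in transit at time $s$ arrives within the window. Hence $(\mu-\nu)^\top e(s)\ge-\eta m(s)$, and the claim follows from $y\le m$. ∎

Now freeze $\kappa$ and $\psi$. For an input $g$, let $Yg$ be the solution $y$ of (8) with zero initial data, when the packet from $l$ to $j$ at time $s<T$ has mass
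$$W_{jl}\big[(1-\varepsilon)\gamma_l(s)y_l(s)+\gamma g_l(s)\big]. \tag{9}$$
The operator $Y$ is linear and positive. The actual masses satisfy
$$y=Y(2\varepsilon b)+y^0, \tag{10}$$
where $y^0$ solves the same system with $g=0$ and the actual initial masses. In this system a unit of mass spends on average at most $B+2N$ steps per visit to a site, and at most the fraction $1-\varepsilon$ is forwarded. So $\|y^0\|_1$ is at most $(B+2N)/\varepsilon$ times the initial $\pi$-weighted mass.

We use Lamberton's maximal regularity theorem [14] in the following form. Let $\mathcal L\succeq0$ be self-adjoint on $L^2$ of a $\sigma$-finite measure space, and let $e^{-\sigma\mathcal L}$ be contractive on every $L^q$, $1\le q\le\infty$. Then $\mathcal L(\partial_\sigma+\mathcal L)^{-1}$, with zero initial value, is bounded on $L^4$ of time and space. The bound is an absolute constant, independent of the time interval: otherwise, rescaling time and taking a direct sum of examples would contradict the theorem.

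The next proof adapts the higher integrability argument of Bojarski and Meyers [15].

**Lemma 4.3.** There is an absolute constant $c_1\in(0,1)$ such that, for $\vartheta=c_1/\sqrt\Lambda$ and $1/q=1/2-\vartheta/4$,
$$\|Y\|_q\le768\,\Lambda/\varepsilon .$$

**Proof.** By positivity, it suffices to take a finitely supported $g\ge0$ and to set $\kappa=0$, $\psi=1$ and $T=\infty$. In this proof, $y$ and $b=\Gamma y/\gamma$ refer to this larger system. Let $a_j$ be $y_j$ plus the mass in transit to $j$. All these functions are summable, and
$$a(s+1)-a(s)=\gamma\big(Wg(s)-\mathcal Lb(s)\big),\qquad\mathcal L=I-(1-\varepsilon)W .$$
Pass to the continuous time $\sigma=\gamma s$. Let $\bar a$ interpolate $a$ linearly, and keep $b$ and $g$ piecewise constant. Then $\partial_\sigma\bar a+\mathcal Lb=Wg$ and $\partial_\sigma\bar a\ge-b$. Since $\gamma\le1/2$ and $b\le y\le a$,
$$\bar a\ge a(s)/2\ge b/2\quad\text{on }[\gamma s,\gamma(s+1)). \tag{11}$$

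Fix a site and $\sigma_0\in[\gamma s,\gamma(s+1))$. The mass $a(s+1)\ge\bar a(\sigma_0)/2$ has arrived by time $s+B$, and at least half of it has left $N$ steps later. Therefore $\int_{\sigma_0}^{\sigma_0+\Lambda}b\ge\bar a(\sigma_0)/4$. Until this amount has left, $\bar a\ge\frac34\bar a(\sigma_0)$. As $q\le4$,
$$\int_{\sigma_0}^{\sigma_0+\Lambda}\bar a^{q-1}b\ge\bar a(\sigma_0)^q/10 .$$
From here on, integrals and norms run over both time and sites. Integrating over $\sigma_0$ gives
$$\int\bar a^q\le10\Lambda\int\bar a^{q-1}b. \tag{12}$$

Put $c=\sqrt\Lambda$, $P=\bar a+cb$ and $Q=\bar a-cb$. Then
$$J:=\int(P^q-|Q|^q)\ge4c\int\bar a\,b\,P^{q-2}.$$
By (12), $J\ge\frac2{5c}\int\bar a^q$. By (11), $J\ge\frac2c\int(cb)^q$. Since $P^q\le8(\bar a^q+(cb)^q)$, we get $\int P^q\le24cJ$, and therefore
$$\|Q\|_q\le\Big(1-\frac1{96c}\Big)\|P\|_q. \tag{13}$$

Let $G=(\partial_\sigma+\mathcal L/c)^{-1}$ and $\mathcal B=2(\mathcal L/c)G-I$. The differential equation for $\bar a$ reads
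$$P=\mathcal BQ+2GWg .$$
On every $L^q(\pi)$ we have $\|e^{-\sigma\mathcal L}\|\le e^{-\varepsilon\sigma}$, so $\|G\|_q\le c/\varepsilon$. At an eigenvalue $\lambda$ of $\mathcal L/c$, the Fourier symbol of $\mathcal B$ is $(\lambda-i\omega)/(\lambda+i\omega)$. Hence $\|\mathcal B\|_2\le1$. Lamberton's theorem gives $\|\mathcal B\|_4\le C_0$ for an absolute $C_0\ge2$.

Choose $c_1$ with $C_0^{c_1}=1+1/192$. The Riesz–Thorin theorem gives $\|\mathcal B\|_q\le C_0^\vartheta\le1+1/(192c)$. Together with (13), this yields
$$\|P\|_q\le192c\cdot\frac{2c}\varepsilon\,\|g\|_q .$$
Finally, $y\le2P$ by (11). ∎

**Lemma 4.4.** With $\alpha=\vartheta/(2+\vartheta)$,
$$\|1_ZY\|_2\le768\,\Lambda^3\varepsilon^{-1}\big(\varepsilon(1-\gamma)^{-B}\big)^\alpha .$$

**Proof.** Let $g\ge0$. The total $\pi$-weighted mass removed by the factors $1-\kappa$ in (8) is at most the injected mass $\gamma\|g\|_1$. If $(j,s)\in Z$, the mass removed at $j$ during $(s,s+B]$ is at least
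$$(1-\gamma)^B\Big(1-\prod_{s<s'\le s+B}(1-\kappa_j(s'))\Big)(Yg)_j(s)\ \ge\ \frac\eta2(1-\gamma)^B(Yg)_j(s).$$
Each time belongs to at most $B$ windows. Therefore
$$\|1_ZY\|_1\le\frac{2\gamma B}{\eta}(1-\gamma)^{-B}\le512\Lambda^3(1-\gamma)^{-B}.$$
Interpolate with Lemma 4.3, using $1/2=\alpha+(1-\alpha)/q$. ∎

**Proof of Theorem 3.1(a).** Take $C_*=51/c_1$. Consider a functional with $\|\xi(0)\|=1$ that annihilates the constant histories in $\ker H$. This means $\mu(0)\perp\ker H$, and (7) preserves that condition. Below, $C$ may depend on the instance, the step sizes, $B$ and $U$, but not on $T$ or the schedule.

A packet sent at time $s'$ contributes to $m(s)$ only if $s'<s+B$. Its weight is then at most $\exp(-\lfloor(s-s'-B)_+/N\rfloor)$. These weights sum to at most $2(B+N)$, and $W$ is a contraction. Young's inequality gives
$$\|m\|_2\le4\Lambda\|b\|_2+C. \tag{14}$$
Since $\alpha\ge c_1/(3\sqrt\Lambda)$, condition (3) gives $(\varepsilon(1-\gamma)^{-B})^\alpha\le(2\Lambda)^{-17}$. By (10) and Lemma 4.4,
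$$\|1_Zy\|_2\le\frac{\|b\|_2}{64\Lambda}+C. \tag{15}$$

Let $E(s)=\langle\mu(s),H^\dagger\mu(s)\rangle_\pi\ge0$, where $H^\dagger$ is the pseudoinverse. By (7),
$$E(s+1)-E(s)=-2\langle\mu,\Gamma\nu\rangle_\pi+\langle\Gamma\nu,H\Gamma\nu\rangle_\pi .$$
The last term is at most $\frac32\sum_j\pi_j\gamma_j(s)y_j^2$. Apply Lemma 4.2, sum over $s<T$, and use $\gamma b_j^2\le\gamma_j(s)y_j^2$. This gives
$$\|b\|_2^2\le\frac{2E(0)}\gamma+4\eta\|m\|_2^2+4\|1_Zy\|_2\|m\|_2 .$$
By (14) and (15), the right side is at most $\frac12\|b\|_2^2+C\|b\|_2+C$. Hence $\|b\|_2\le C$ and $\|m\|_2\le C$. Since $\sum_k\|\xi_j^k(s)\|\le m_j(s)$, we have proved
$$\sum_{s=0}^T\|\xi(s)\|^2\le C\|\xi(0)\|^2 .$$

We finish with Datko's argument [16]. The same bound, started at time $s$, gives $\|\xi(T)\|^2\le C\|\xi(s)\|^2$. Summing over $s$ gives $(T+1)\|\xi(T)\|^2\le C^2\|\xi(0)\|^2$. By duality, any $T$ steps of (4) take a unit history to within $O(T^{-1/2})$ of a constant history in $\mathcal K$, uniformly in the schedule. Lemma 4.1 applies for large $T$. ∎

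**Remark 4.1.** The linear estimate uses only the form (5) and $H\succeq0$. It therefore proves global convergence of asynchronous relaxation, with relaxation parameters $\gamma_j\le1/2$, for every consistent symmetric positive semi-definite system with positive diagonal that satisfies (3). Here $1+\varepsilon$ bounds the spectral radius of the entrywise absolute value of the Jacobi matrix. The signs of the entries are absorbed in $R_{jl}$.

**Proof of Theorem 3.1(b).** The map $F:V(0)\mapsto V(B)$ is analytic on the connected product of spheres, because $\theta_j\|M_{(j,:)}\|_1<1$. At a point with all columns equal, its derivative is
$$u_j\mapsto q_ju_j-(q_j-1)\frac{\sum_lM_{jl}u_l}{\|M_{(j,:)}\|_1},\qquad q_j=(1-\theta_j\|M_{(j,:)}\|_1)^{-B}>1 .$$
This map is strictly diagonally dominant and hence invertible. So the critical set of $F$ is null, and preimages of null sets under $F$ are null.

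At $V^*$, on directions $u_j=x_jv_\perp$ with scalars $x_j$, equation (4) shows that the derivative of $F$ is
$$I-A(I+D^{-1}M),\qquad A={\rm diag}\big(1-(1-\gamma_j)^B\big).$$
The matrix $I+D^{-1/2}MD^{-1/2}$ is positive semi-definite with largest eigenvalue $2+\varepsilon$. Thus the derivative has a real eigenvalue at most $1-(2+\varepsilon)\min_jA_{jj}<-1$.

For $V$ near $V^*$, choose smoothly $O(V)\in O(p)$, with $O(V^*)=I$, so that $V^*$ is the optimal point nearest to $O(V)V$. Put $\tilde F(V)=O(F(V))F(V)$. Its derivative at $V^*$ is that of $F$ followed by the projection onto $\mathcal K^\perp$. The derivative of $F$ fixes $\mathcal K$, so the eigenvalue below $-1$ remains.

By the center-stable manifold theorem, which does not require invertibility [17, Theorem 5.1], the points whose $\tilde F$-orbits stay close to $V^*$ lie on a Lipschitz graph $\mathcal N$ of positive codimension. If $f(V(t))\to f^*$, then $V(t)$ approaches the optimal orbit. Consequently $OF^k(V(0))\in\mathcal N$ for some $k$ and some $O$ in a fixed countable dense subset of $O(p)$. This confines $V(0)$ to a countable union of null sets. ∎

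**Proof of Corollary 3.1.** Part (b) gives $(1-\gamma)^{-B_{\max}}\le(2+\varepsilon)/\varepsilon$, which is the upper bound. Now suppose $B\log\frac1{1-\gamma}\le\ell$. Then $\Lambda\le\ell+2$ for $U=1$, and $\Lambda\le2\ell/\gamma$ for $U=B$. So (3) holds once $B\log\frac1{1-\gamma}\le\ell-C\sqrt\ell\log\ell$. Rounding $B$ down costs at most $\log2$. ∎

### C. Analysis for fixed delays

System (4) is now time-invariant, with characteristic operator
$$(\Delta(z)x)_j=\Big(1+\frac{z-1}{\gamma_j}\Big)d_jx_j+\Pi_j\sum_lM_{jl}z^{-\tau_{jl}}x_l,\qquad\Delta(1)=\hat S .$$

**Lemma 4.5.** The schedule is stable if both of the following hold:

1. $\Delta(z)$ is invertible for all $z\ne1$ with $|z|\ge1$.
2. $x^\top\Delta'(1)x>0$ for all nonzero $x\in\mathcal K$.

**Proof.** A Jordan chain at $z=1$ would satisfy $\hat Sx_0=0$ and $\hat Sx_1+\Delta'(1)x_0=0$, contradicting item 2. Hence the powers of the transition matrix converge to a projection onto the constant histories in $\mathcal K$. Apply Lemma 4.1. ∎

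**Proof of Theorem 3.2.** Let $\tau=\max\tau_{jl}<\tau_*$. Take a complex tangent vector $x$ with $\sum_jd_j\|x_j\|^2=1$. Then
$$x^*\Delta(z)x=w(z)+\sum_{j,l}\zeta_{jl}z^{-\tau_{jl}},\qquad w(z)=1+\frac{z-1}{\bar\gamma},\quad\zeta_{jl}=M_{jl}x_j^*x_l,$$
where $\bar\gamma\le\gamma$ is a harmonic mean of the $\gamma_j$. We have $\sum|\zeta_{jl}|\le\rho$, and $\sum\zeta_{jl}$ is real and at least $-1$. For $\lambda\in[0,1]$, put $F_\lambda(z)=w(z)+\lambda\sum\zeta_{jl}z^{-\tau_{jl}}$.

Suppose that $F_\lambda(e^{i\omega})=0$ with $0<\omega\le\pi$. Negative $\omega$ is handled by conjugation. Then
$$|w|^2=1+4(1-\bar\gamma)\bar\gamma^{-2}\sin^2(\omega/2)\le\rho^2,$$
so $\omega\le\omega_*$ and $\omega\tau<\pi$. Put $c=\tan(\omega\tau/2)$. For $0\le\varphi\le\omega\tau$ we have $|e^{i\varphi}-1-ic|\le c$. Hence, for every complex $\chi$,
$${\rm Im}(\chi e^{i\varphi})\ge{\rm Im}\,\chi+c({\rm Re}\,\chi-|\chi|).$$
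Apply this with $\varphi=\omega\tau_{jl}$ and $\chi=-\lambda\zeta_{jl}e^{-i\varphi}$, and sum over $j,l$. The left sides sum to zero, and the numbers $\chi$ sum to $w$. Thus $c(\rho-{\rm Re}\,w)\ge{\rm Im}\,w$, which implies
$$\Psi(\omega):=\tan\frac{\omega\tau}2\cdot\frac{\gamma\varepsilon+1-\cos\omega}{\sin\omega}\ge1 .$$
However, $\Psi$ is nondecreasing on $(0,\omega_*]$, and $\Psi(\omega_*)=\tan(\omega_*\tau/2)\tan(\beta/2)<1$. This is a contradiction.

So $F_\lambda$ can vanish on the unit circle only at $z=1$, and $F_\lambda(1)>0$ for $\lambda<1$. The polynomial $z^\tau F_\lambda$ has fixed degree and leading coefficient, and for $\lambda=0$ its zeros lie in the open unit disc. By continuity, $F_1$ has no zero with $|z|\ge1$ other than $1$. This proves item 1 of Lemma 4.5.

For real $x\in\mathcal K$ we have $\sum\zeta_{jl}=-1$, so the positive $\zeta_{jl}$ sum to at most $\varepsilon/2$. Therefore
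$$x^\top\Delta'(1)x\ge\frac1\gamma-\frac{\tau\varepsilon}2=\frac{1-\Psi(0+)}\gamma>0,$$
which is item 2.

For the converse, let all $\gamma_j$ equal $\gamma$ and all delays equal $\tau\ge\tau_*$. Then $u_j(t)=z^th_jv_\perp$ solves (4) whenever
$$z^\tau(z-1+\gamma)+\gamma\rho=0 .$$
This is the scalar equation of [10]. As $z=e^{i\omega}$ traverses the circle, the argument of $z^\tau(z-1+\gamma)$ increases strictly, and this curve crosses the negative real axis $\tau+1$ times. Since $\tau\omega_*+\beta\ge\pi$, the first crossing has $\omega\le\omega_*$ and hence modulus at most $\gamma\rho$.

By the argument principle, either a root lies on the circle or at most $\tau$ roots lie inside it. As $z=1$ is not a root, Lemma 4.1 shows that the schedule is not stable. ∎

**Proof of Theorem 3.3.** Write $M=M_0+\sum_eM_e$, where $M_0$ contains the entries inside agents and $M_e$ those across the tree edge $e$. The matrix $A={\rm diag}(1/\theta_j)-M_0$ is strictly diagonally dominant, so $A\succ0$. We claim that
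$$\hat D+\hat M_0+\sum_er_e\hat M_e\succeq0\qquad\text{for all }r_e\in[-1,1]. \tag{16}$$
If all $r_e=\pm1$, this operator is conjugate to $\hat S$ by a change of sign on some agents, because the agents form a tree. The general case follows by convexity.

Let $\tau_e$ be the mean of the two delays on $e=\{a,a'\}$. On a tree there are real numbers $s_a$ with $s_a-s_{a'}=(\tau_{aa'}-\tau_{a'a})/2$ on every edge. Fix $z\ne1$ with $|z|\ge1$, and a value of $\log z$. Conjugation by ${\rm diag}(z^{s_a})$ turns $z^{-1}\Delta(z)$ into
$$(1-z^{-1})\hat A+\hat D+\hat M_0+\sum_ez^{-1-\tau_e}\hat M_e .$$
Its Hermitian part is positive definite, by (16) and ${\rm Re}(1-z^{-1})>0$. This proves item 1 of Lemma 4.5.

For nonzero $x\in\mathcal K$, apply (16) with one $r_e$ equal to $-1$ and the others equal to $1$. This gives $x^\top\hat M_ex\le0$. Hence
$$x^\top\Delta'(1)x=x^\top\hat Ax-\sum_e(1+\tau_e)\,x^\top\hat M_ex>0,$$
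which is item 2. ∎

## V. Examples

The numbers below are evaluations of the formulas in Section III.

*Example 1 (odd cycles).* Let $M$ be the adjacency matrix of a cycle of odd length $n\ge5$. Then $D=2\cos(\pi/n)I$ and $\ker S$ is two-dimensional. The optimal columns lie on $n$ distinct lines in a plane, so $X^*$ is unique. The frustration is $\varepsilon=\sec(\pi/n)-1$. With $\gamma_j=1/3$,
$$B_{\max}\sim\frac{2\log n}{\log(3/2)},\qquad\tau_*\sim\sqrt6\,n .$$
For $n=101$, every pattern of fixed delays up to $244$ is stable. Exchanging data every $21$ steps creates delays of at most $20$, yet it fails from almost every starting point.

*Example 2 (a triangle).* For the unit triangle with $\theta_j=1/3$, we have $\varepsilon=1$, $\gamma=1/4$ and $\tau_*\approx3.61$. With three agents, a common delay of $4$ is not stable. If one agent holds two of the columns, all fixed link delays are stable. So the tree hypothesis in Theorem 3.3 cannot be dropped.

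*Example 3 (pixel grids).* The four-connected grids used for image segmentation in [1] are bipartite. Each nontrivial component has $\varepsilon=0$, so (3) holds for every $B$. This is the weakly dominant case of [9]. Experiments on such grids cannot exhibit either threshold.

## VI. Conclusion

Near a nondegenerate solution, the delay tolerance of the asynchronous algorithm is governed by the frustration $\varepsilon$. It is logarithmic in $1/\varepsilon$ for time-varying delays, of order $\varepsilon^{-1/2}$ for fixed delays, and unlimited for fixed link delays on trees. Two questions remain open: whether the error term in Corollary 3.1 can be made constant, and whether random initializations reach the optimal set throughout the stable range.
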